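# Optimal monotone relabeling in expected quadratic time and almost linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two randomized algorithms that make a data set monotone with the minimum number $K$ of label changes. The labels are totally ordered. The $N$ observations are read-only and come from an arbitrary partial order in which a comparison takes constant time. Both algorithms always return an optimal relabeling. The first takes $O(N^2+NK\log^4K)$ expected time and $O(K\log^4K)$ words of working memory. The second takes $O(N^2)$ expected time, which is optimal in this model, and $K^{1+o(1)}$ words. To our knowledge, earlier exact methods with near-quadratic running time store the monotonicity violation graph, which may have quadratic size, and those with near-linear memory take about $N^{5/2}$ time.

## 1 Introduction

A class label is often expected to rise with the attributes that predict it. A loan applicant who scores at least as well as another on every criterion, for example, should not get a worse rating. Recorded data tend to break such rules, and a natural repair is to change the smallest possible number of labels. Rademaker, De Baets, and De Meyer (2006) related this task to independent sets in the graph of violations. Feelders, Velikova, and Daniels (2006) solved it for $N$ observations in $O(N^3)$ time, by a flow computation on that graph.

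Faster flow algorithms have since brought the time down to $N^2\log^{O(1)}N$ (van den Brand et al. 2020; Stout 2021; Stout 2022). They work on the stored graph, as do the later algorithms of Chen et al. (2022), Chuzhoy and Khanna (2024), Li (2026) and Wice (2026). The graph can have $\Theta(N^2)$ edges, so it may be far larger than the data. One can manage with $O(N)$ words by running the algorithm of Hopcroft and Karp (1973) and recomputing edges on demand, but the time bound is then $O(N^{5/2})$. The subquadratic-space flow algorithm of van den Brand, Song, and Weng (2026) likewise goes through all edges about $\sqrt N$ times.

We show that quadratic time and almost linear memory can be had together. Moreover, the memory depends only on the number of labels that must change.

**Theorem 1.** *Consider $N$ read-only observations with totally ordered labels, from a partial order in which a comparison takes constant time. Let $K$ be the minimum number of label changes that makes them monotone. A relabeling with $K$ changes can be found by a randomized algorithm that is always correct, is not given $K$, and uses either*

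1. *$O(N^2+NK\log^4K)$ expected time and $O(K\log^4K)$ words of working memory, or*
2. *$O(N^2)$ expected time and $K\cdot2^{O((\log K)^{4/5})}=K^{1+o(1)}$ words of working memory.*

*The memory bounds hold in every run. In the bounds, $K$ is read as $2$ if $K<2$.*

Our algorithms solve the problem on a small sample of the violations, and enlarge the sample where the solution fails. This plan, with geometrically increasing sampling rates, is due to Clarkson (1995), and Assadi (2024) used it for approximate matching. Blikstad et al. (2022) showed by cutting planes that a near-linear number of well-chosen edges suffices for exact bipartite matching. Lu et al. (2027) also certify a learned subgraph, in the quantum query model. The last two results bound queries or communication. Our main addition is a way to find the right edges quickly while remembering very little about the pairs already examined.

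Section 2 fixes the notation and the model. Section 3 develops the two algorithms and proves Theorem 1. Section 4 compares the bounds with earlier ones and with a lower bound, and Section 5 lists what remains open.

## 2 Preliminaries

Let $D=\{(\mathbf x^i,y^i)\}_{i=1}^N$ be the data and $V=\{1,\dots,N\}$. Repeated observations count as separate elements of $V$. An ordered pair $(i,j)$ is a *violation* if

$$\mathbf x^i\le\mathbf x^j\quad\text{and}\quad y^i>y^j .$$

The violations form a strict partial order on $V$. The data are *monotone* if there are none.

We use a random access machine with words of $\Theta(\log N)$ bits. In constant time it can test $\mathbf x^i\le\mathbf x^j$, compare two labels, or draw a uniform integer from a given range. For the product order on $k$ attributes, all times are multiplied by $O(k)$. Working memory excludes the data. The output is the list of changed observations with their new labels. We write $\log$ for the binary logarithm.

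A *cover* of a graph is a set of vertices that meets every edge. We write $\mu(\cdot)$ for the size of a maximum matching. We need two classical facts about bipartite graphs (Schrijver 2003).

* **Kőnig's theorem.** A minimum cover has size $\mu$. It therefore consists of exactly one end of each edge of any maximum matching.
* **Integrality.** Let the vertices have weights $\omega\ge0$. If $z\ge0$ satisfies $z_a+z_b\ge1$ on every edge $ab$, then $\sum_v\omega(v)z_v$ is at least the minimum weight of a cover.

Let $G$ be the bipartite graph with vertices $a_i,b_i$ for $i\in V$ and an edge $a_ib_j$ for each violation $(i,j)$. The following is the reduction of Fulkerson (1956), applied to relabeling.

**Lemma 2.** *Let $C$ be a minimum cover of $G$ and $I=\{i: a_i\notin C,\ b_i\notin C\}$. Put*

$$y^j_*=\max\{y^i: i\in I,\ \mathbf x^i\le\mathbf x^j\},\tag{1}$$

*where the maximum of the empty set is the smallest label in $D$. These labels are monotone, and they differ from the given ones exactly on $V\setminus I$, which has $K$ elements.*

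*Proof.* The set in (1) grows with $\mathbf x^j$, so the new labels are monotone. Since $I$ contains no violation, $y^j_*=y^j$ for $j\in I$. Thus the number of changes lies between $K$ and $|V\setminus I|\le|C|=\mu(G)$.

A maximum matching, read as a set of arcs $i\to j$, divides $V$ into $N-\mu(G)$ directed paths. By transitivity, a monotone relabeling leaves at most one label on each path unchanged. Hence $K\ge\mu(G)$, and equality holds throughout. ∎

## 3 Two low-memory relabeling algorithms

Both algorithms rest on a result about graphs that are never stored.

**Proposition 3.** *Suppose a bipartite graph has $n\ge2$ vertices on each side, and adjacency can be tested in constant time. A minimum cover can be found by a randomized algorithm that is always correct and uses either*

1. *$O(n^2\log^4n)$ expected time and $O(n\log^4n)$ words, or*
2. *$O(n^2)$ expected time and $n\cdot2^{O((\log n)^{4/5})}$ words.*

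Section 3.1 derives Theorem 1 from this proposition. Sections 3.2–3.5 prove the proposition.

### 3.1 Reduction to graphs with $O(K)$ vertices

We first build a maximal family of disjoint violations greedily. Let $S$ be the set of observations in it, kept as a sorted linked list. For each $i\notin S$ we run through $V$ alongside this list, looking for $j\notin S$ such that $(i,j)$ is a violation. This takes $O(N^2)$ time and $O(|S|+1)$ words. Each violation in the family forces a label change, so $|S|\le2K$. If $S$ is empty, we are done.

Next we apply crown reductions (Chor, Fellows, and Juedes 2004) in batches. Start with $P=\{a_i:i\in S\}$ and $W=F=\varnothing$. Divide $\{b_j:j\notin S\}$ into at most $\lceil N/|S|\rceil$ batches of at most $|S|$ vertices. For each batch $W'$ in turn:

1. Compute a minimum cover $C'$ of the subgraph of $G$ between $P$ and $W\cup W'$.
2. Let $F'=C'\cap P$ and $O'=(W\cup W')\setminus C'$. Regard $F'\cup O'$ as deleted from $G$.
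3. Set $F\leftarrow F\cup F'$, $P\leftarrow P\setminus F'$ and $W\leftarrow C'\setminus F'$.

There is no violation within $V\setminus S$. So all remaining neighbours of $O'$ lie in $P$, and hence in $F'$. Thus $F'$ covers every deleted edge. By Kőnig's theorem, $F'$ can be matched into $O'$, so every cover has at least $|F'|$ vertices in $F'\cup O'$. It follows inductively that $F$, together with any minimum cover of the remaining graph, is a minimum cover of $G$. Kőnig's theorem also matches the new $W$ into $P$, so $|W|\le|S|$.

We repeat this with the two sides exchanged, continuing to add to $F$. At most $2|S|$ vertices then remain on each side, and one more cover computation gives a minimum cover of $G$. Finally, we evaluate (1) for the $K$ changed observations, in $O(N)$ time each.

In all there are $O(N/|S|)$ calls to Proposition 3, each with $n=2|S|\le4K$ after padding with isolated vertices. Only $O(K)$ words are kept between calls. The calls take $O(NK\log^4K)$ or $O(NK)$ expected time in total, which proves Theorem 1.

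### 3.2 Covering a graph that is not stored

Let $\Gamma$ be the graph of Proposition 3, with sides $A$ and $B$. We keep a collection $H$ of discovered edges, a matching $M$ in $H$, and a cover $C$ of $H$. To *test* a pair in $A\times B$ means to check whether it is an edge and, if so, append it to $H$. Repetitions are counted in $|H|$.

**Lists.** A *list* is an ordered partition of $A\cup B$ into classes. Relative to the current $C$, call the vertices of $(A\cap C)\cup(B\setminus C)$ *low* and the others *high*. A class is *mixed* if it contains both kinds. To *split* it is to replace it by its low part followed by its high part.

A pair $(a,b)\in A\times B$ is *inverted* in a list if the class of $b$ precedes that of $a$. Its *count* is the number of lists in which it is inverted. Counts are computed from the lists when needed. Inversions are permanent, and splitting a class $Z$ newly inverts exactly the pairs in

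$$X\times Y,\qquad X=(Z\cap A)\setminus C,\quad Y=(Z\cap B)\setminus C.\tag{2}$$

As an illustration, take $Z=\{a_1,a_2,b_1,b_2\}$ and $C=\{a_1,b_1\}$. The split gives $\{a_1,b_2\}$ followed by $\{a_2,b_1\}$. The two pairs with one end in $C$ stay together. The pair $(a_1,b_1)$, with both ends in $C$, is separated but not inverted. The uncovered pair $(a_2,b_2)$ is inverted.

**Parameters.** The two algorithms use different values of an integer $\ell$ with $1\le\ell\le\lceil\log n\rceil$. Put

$$\rho=\lceil n^{1/\ell}\rceil,\qquad p_r=\rho^{\,r-\ell}\quad(1\le r\le\ell),\qquad\lambda=32\ell,$$

$$J=\lceil\log(8n(n+1))\rceil,\qquad c=12\lambda+2\lceil\log J\rceil,\qquad m=2Jc,$$

$$\Lambda=2nm\ln(2n),\qquad h=8\ell\rho\Lambda,\qquad\Delta=n^{3/4}.$$

There are two passes. Each has its own $J$ groups of $c$ lists, with groups numbered $1,\dots,J$. Counts refer to all $m$ lists.

**Algorithm 1** One attempt at a minimum cover

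```
H, M, C ← ∅; every list consists of the single class A ∪ B
for pass = 1, 2 do
    if pass = 2 then initialize the exact rule
    while some list of this pass has a mixed class do
        choose such a list, with probability proportional to 2^(−j),
            where j is the number of its group
        for all mixed classes Z of the chosen list do
            split Z, and let X, Y be as in (2)
            for r = 1, ..., ℓ−1 do
                draw ⌈p_r |X||Y|⌉ independent uniform pairs from X × Y
                test those whose count is r
            test all pairs in X × Y whose count is ℓ                 (*)
        update M and C by the rule of this pass
accept C if no pair in (A \ C) × (B \ C) is an edge
```

The first pass uses the *lazy rule*. We add one end of every new edge to $C$. If now $|C|>|M|+\Delta$, we replace $M$ and $C$ by a maximum matching and a minimum cover of $H$.

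The second pass uses the *exact rule*. We keep $M$ maximum in $H$, and set $C=(A\setminus R)\cup(B\cap R)$. Here $R$ is the set of vertices reachable from unmatched vertices of $A$ by alternating paths in $H$. This is the usual minimum cover from the proof of Kőnig's theorem.

An accepted set covers $\Gamma$ and has size $|M|$, so it is a minimum cover. We abandon an attempt as soon as $|H|>h$, and repeat attempts until one is accepted.

### 3.3 An attempt succeeds with probability at least one half

In this subsection we let the attempt run to its end, whatever the size of $H$. It does end, since each list allows fewer than $2n$ splits.

One iteration of the while loop raises a count by at most one. A tested edge is covered in all later iterations, so its count never rises again. In particular, by line (\*), *no edge has count above $\ell$*.

**Lemma 4.** *At the end of an attempt, $\mathbb E|H|\le2\ell\rho\Lambda=h/4$.*

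*Proof.* Let $e_r$ be the number of edges whose final count is at least $r$. Fix $r<\ell$ and a possible final state $\sigma$ of the $m$ lists. Let $E_\sigma$ be the set of edges whose count in $\sigma$ exceeds $r$.

Suppose that in some split, $f$ edges of $E_\sigma$ reach count $r$. Given the past, the draws for $r$ miss all of them with probability at most $\exp(-p_rf)$. Consider the quantity that equals $\exp(p_r\sum f)$, with the sum taken over the splits so far, while all these draws have missed, and equals $0$ afterwards. It is a supermartingale with initial value $1$. In a run that ends in $\sigma$, every edge of $E_\sigma$ reaches count $r$ and is missed. Hence

$$\Pr[\sigma]\le\exp(-p_r|E_\sigma|).$$

There are at most $(2n)^{2nm}=\exp(\Lambda)$ states. The entropy of a distribution on them is at most $\Lambda$, so

$$p_r\,\mathbb E e_{r+1}=\sum_\sigma\Pr[\sigma]\,p_r|E_\sigma|\le\sum_\sigma\Pr[\sigma]\ln\frac1{\Pr[\sigma]}\le\Lambda .$$

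Thus $p_r\mathbb Ee_r\le\rho\Lambda$ for $2\le r\le\ell$. This also holds for $r=1$, because $p_1n^2\le\rho n$.

If $f'$ edges reach count $r$ in a split, the expected number of entries appended for that value of $r$ is at most $p_rf'+1$. There are at most $2nm\le\Lambda$ splits. Therefore $\mathbb E|H|\le\sum_{r=1}^\ell(p_r\mathbb Ee_r+\Lambda)\le2\ell\rho\Lambda$. ∎

We next show that, on average over time, the sets $C$ nearly cover every edge of $\Gamma$, including edges that are never discovered. For this purpose we insert idle steps into a pass. At every step, each list of group $j$ is drawn with probability $2^{-j}/c$, and no list is drawn with the remaining probability. If the drawn list has a mixed class, we carry out the loop body for it. Otherwise nothing changes.

The non-idle steps have the same distribution as in Algorithm 1. Once the pass has ended, all steps are idle. Let $C_t$ be the cover just before step $t$, and put $T=\lambda2^J$.

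**Lemma 5.** *Let $\omega\ge0$ be vertex weights, and let $\omega^*$ be the minimum weight of a cover of $\Gamma$. In either pass,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\omega(C_t)\ge(1-2^{1-J})\,\omega^*.$$

*Proof.* Fix an edge $e$. Call a step $t\le T$ *uneven* if $|e\cap C_t|\ne1$, and *bad* if $|e\cap C_t|=0$. Let $U$ and $\beta$ be the numbers of uneven and bad steps. The ends of $e$ can be separated in a list only at an uneven step. If a bad step draws a list in which they share a class, then $e$ becomes inverted there.

Number the uneven steps consecutively and put $u_j=\lambda2^j$. For $1\le j\le J$, *window $j$* consists of the uneven steps with numbers in $(u_{j-1},u_j]$. A step in window $j$ is *protected* if at most $c/2$ earlier uneven steps drew a list of group $j$. All these properties of a step are determined before its draw.

At a protected bad step in window $j$, at least $c/2$ lists of group $j$ still have both ends of $e$ in one class. So the count of $e$ rises with probability at least $2^{-j-1}$. It rises at most $\ell$ times in the window, and not at all if $U\le u_{j-1}$. The expected number of protected bad steps in window $j$ is therefore at most

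$$2^{j+1}\ell\,\Pr[U>u_{j-1}]=\tfrac18u_{j-1}\Pr[U>u_{j-1}].$$

The numbers $u_{j-1}$ that are smaller than $U$ sum to at most $2U$. So the expected number of protected bad steps, over all windows, is at most $\mathbb EU/4$.

Window $j$ contains an unprotected step only if group $j$ is drawn more than $c/2$ times in the first $\min(U,u_j)$ uneven steps. The probability of a first such draw is at most $2^{-j}\mathbb EU$. Each later uneven step draws group $j$ with conditional probability $2^{-j}$. Given the history up to the first draw, the probability of $c/2$ further draws is thus at most

$$\binom{u_j}{c/2}2^{-jc/2}\le\Big(\frac{3\lambda}{c/2}\Big)^{c/2}\le2^{-c/2}\le\frac{2^{-6\lambda}}J .$$

Window $j$ has at most $u_{j-1}$ steps. So the expected number of unprotected steps is at most

$$\sum_{j=1}^Ju_{j-1}\,2^{-j}\,\mathbb EU\,\frac{2^{-6\lambda}}J=\frac\lambda2\,2^{-6\lambda}\,\mathbb EU\le\frac{\mathbb EU}4 .$$

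At most $\lambda$ uneven steps precede the first window. Altogether $\mathbb E\beta\le\lambda+\mathbb EU/2$, and hence

$$\sum_{t=1}^T\mathbb E|e\cap C_t|=T+\mathbb EU-2\,\mathbb E\beta\ge T-2\lambda=(1-2^{1-J})T .$$

This holds for every edge. The numbers $z_v=\sum_t\Pr[v\in C_t]/(T-2\lambda)$ therefore satisfy $z_a+z_b\ge1$ on all edges, and integrality gives the claim. ∎

**Lemma 6.** *Let $H_1$ be the collection $H$ at the end of the first pass. Then $\mathbb E[\mu(\Gamma)-\mu(H_1)]\le\Delta+1$. At the end of the second pass, $C$ covers $\Gamma$ with probability at least $3/4$.*

*Proof.* In the first pass, $|C_t|\le\mu(H_1)+\Delta$ for all $t$. Lemma 5 with unit weights gives the first claim, since $2^{1-J}\mu(\Gamma)\le1$.

For the second pass, give weight $n+1$ to the vertices of $A$ and $n+2$ to those of $B$. Then $\omega(C)=(n+1)|C|+|C\cap B|$, so a cover of minimum weight has minimum size.

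Any minimum-size cover of $H$ consists of one end of each edge of $M$. By induction along alternating paths, it avoids $A\cap R$ and contains $B\cap R$. It is also determined by its part in $B$. Hence the cover kept by the exact rule is the *unique* cover of $H$ of minimum weight.

Let $C_{\rm end}$ be the final cover. Since $H$ grows within $\Gamma$, we have $\omega(C_t)\le\omega(C_{\rm end})\le\omega^*\le n(n+1)$. Lemma 5 gives

$$\mathbb E[\omega^*-\omega(C_{\rm end})]\le2^{1-J}n(n+1)\le\tfrac14 .$$

The difference is a nonnegative integer, so it vanishes with probability at least $3/4$. In that event, a minimum-weight cover of $\Gamma$ is also a minimum-weight cover of $H$. By uniqueness it equals $C_{\rm end}$. ∎

By Lemma 4 and Markov's inequality, $|H|$ exceeds $h$ with probability at most $1/4$. Together with Lemma 6, this shows that an attempt is accepted with probability at least $1/2$. It remains to bound the cost of one attempt.

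### 3.4 The first algorithm

For each class we record how many vertices precede it in its list. Each vertex points to its class in every list. Two positions can then be compared in $O(1)$ time, and a count can be found in $O(m)$ time.

Each class keeps its vertices in four balanced search trees that support selection by rank, according to side and membership of $C$. Each list keeps track of its mixed classes. Moving a vertex into or out of $C$ costs $O(m\log n)$. Together with $H$, these structures occupy $O(h)$ words.

In a split, the trees are handed to the two parts, and only the pointers of the smaller part are changed (Hopcroft 1971). A vertex is in the smaller part at most $\log(2n)$ times per list. Hence

$$\sum_{\text{splits}}|\text{smaller part}|\le2nm\log(2n).\tag{3}$$

Both of our choices of $\ell$ will give $h=n^{1+o(1)}$. The lazy rule recomputes $M$ and $C$ at most $h/\Delta$ times. Each recomputation takes $O(h\sqrt n)$ time and $O(h)$ words (Hopcroft and Karp 1973), and one more initializes the exact rule.

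Under the exact rule, we resume the search for $R$ whenever edges arrive. If the search reaches an unmatched vertex of $B$, we augment $M$ and start the search anew. From one augmentation to the next this costs $O(h)$ time and $O(n)$ changes to $C$. By Lemma 6 the expected number of augmentations is at most $\Delta+1$, and abandoning an attempt can only lower it. Including the updates of the trees, the two rules take expected time

$$O\big(h^2\sqrt n/\Delta+\Delta h+(nh/\Delta+n\Delta)\,m\log n\big)=n^{7/4+o(1)}.$$

A pair is inverted at most once per list, so $\sum|X||Y|\le mn^2$ over all splits. Also $\sum_{r<\ell}p_r\le2/\rho$. Apart from line (\*), the expected cost of an attempt is thus as follows.

| Task | Expected time |
|---|---|
| choosing lists | $O(m^2n)$ |
| splitting classes | $O(mn\log n)$ |
| maintaining $M$ and $C$ | $n^{7/4+o(1)}$ |
| drawing pairs and finding their counts | $O(m^2n^2/\rho+m^2\ell n)$ |
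| final check | $O(n^2)$ |

The first algorithm takes $\ell=\lceil\log n\rceil$. Then $\rho=2$, $m=O(\log^2n)$ and $h=O(n\log^4n)$. It carries out line (\*) by computing the count of every pair in $X\times Y$, at a total cost of $O(m^2n^2)=O(n^2\log^4n)$. This proves part 1 of Proposition 3.

### 3.5 The second algorithm

Now take $\ell=\lceil(\log n)^{1/5}\rceil$. Then

$$m=O((\log n)^{6/5}),\qquad\rho=2^{\Theta((\log n)^{4/5})},\qquad h=n\cdot2^{O((\log n)^{4/5})},$$

and every entry of the table is $O(n^2)$. A pair reaches count $\ell$ only once, so line (\*) tests at most $n^2$ pairs in all. We have to find these pairs without inspecting the others.

This is a range searching problem in dimension somewhat above $\log n$. We use a deterministic variant of the method of Chan (2017), which combines unbalanced splits with precomputation for small sets of coordinates.

Suppose a set carries $d$ linear orders, with ties allowed. A *query* accepts an initial segment of each order, treating tied elements alike, and rejects the rest. It asks for the elements accepted in all $d$ orders. Fix an integer $1\le\theta\le d$. Call a subset *easy* for a query if one order rejects all of its elements, or if at most $2\theta$ orders reject any of them. Subsets of easy sets are easy.

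**Lemma 7.** *A set of $Qd^g$ elements can be divided into $d^g$ cells of size $Q$ so that, for every query, at most $(d-\theta)^g$ cells are not easy.*

*Proof.* Divide the set into equal parts $T_1,\dots,T_d$, where $T_i$ consists of the last elements in order $i$ among those not yet taken. We claim that every query has at least $\theta$ easy parts.

Let $\mathcal I$ be the set of indices $i$ for which order $i$ rejects all of $T_i$. If $|\mathcal I|\ge\theta$, the claim holds. Otherwise, observe that for $i\notin\mathcal I$, order $i$ accepts some element of $T_i$, and hence all of $T_{i+1},\dots,T_d$. So only the orders in $\mathcal I\cup\{j,\dots,d\}$ can reject an element of $T_j$. For $j>d-\theta$ these are fewer than $2\theta$ orders, and the last $\theta$ parts are easy.

Dividing each part recursively, to depth $g$, proves the lemma. ∎

We apply this to the $d=2m$ orders given by the lists and their reverses, with

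$$\theta=\lceil(\log n)^{1/2}\rceil,\qquad Q=m^{\ell+4},\qquad g=\lceil(d/\theta)\ln Q\rceil,\qquad s=Qd^g .$$

For any query, at most a fraction $(1-\theta/d)^g\le1/Q$ of the cells is not easy. Moreover $\log s=O((\log n)^{9/10}(\log\log n)^2)$, so $s=n^{o(1)}$.

**The structure.** Divide each of $A$ and $B$ into blocks of $s$ vertices and a remainder of fewer than $s$ vertices. Divide each block into cells by Lemma 7. For each cell we store its $d$ sorted orders and a table. For every choice of at most $2\theta$ orders and a prefix of each, the table lists the vertices of the cell that lie in all the chosen prefixes. It has at most

$$(d(Q+1)+1)^{2\theta}=2^{O((\log n)^{7/10}\log\log n)}$$

entries of at most $Q$ words each. The whole structure therefore fits in $n\cdot2^{O((\log n)^{4/5})}$ words, and one block can be built in $n^{o(1)}$ time.

**Answering a query.** In each cell of the side concerned, binary search finds the $d$ accepted prefixes. For an easy cell, the answer is empty or is a table entry. The other cells and the remainder are inspected directly, in $O(d)$ time per vertex. Since $s=O(n/Q)$ and $\log Q=O(m)$, a query takes

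$$O\big((n/Q)\,d\log Q\big)=O(nm^2/Q)\tag{4}$$

time, plus $O(1)$ for each vertex reported.

**Updating.** After a split we rebuild every block that meets the smaller part. The orders induced on the other blocks have not changed. By (3), all building and rebuilding takes $n^{1+o(1)}$ time.

**Carrying out line (\*).** One of $X$ and $Y$ lies in the smaller part. Suppose it is $X$; the other case is symmetric. For each $a\in X$, and each choice of $\ell-1$ lists other than the current one, we ask for the vertices $b\in B$ that

* belong to the low part of $Z$ in the current list,
* precede $a$ in the chosen lists, and
* do not precede $a$ in any remaining list.

These conditions confine $b$ to an interval of classes in each list, so they form a query in the $d$ orders. Together the queries report each pair of $X\times Y$ with count $\ell$ exactly once.

By (3), an attempt makes at most $2nm\log(2n)\,m^\ell=O(nm^{\ell+2})$ queries. By (4) and the choice of $Q$, their total time is $O(n^2)$ plus a constant for each reported pair. At most $n^2$ pairs are reported. This proves part 2 of Proposition 3, and completes the proof of Theorem 1. ∎

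## 4 Comparison

Table 1 gives the worst-case bounds in terms of $N$ for arbitrary partial orders. The comparison is theoretical, and we report no experiments.

Table 1: Exact relabeling on an arbitrary partial order

| Method | Time | Working memory |
|---|---|---|
| Minimum flow (Feelders, Velikova, and Daniels 2006) | $O(N^3)$ | $O(N^2)$ |
| Fast flow on the stored graph (Stout 2021; Stout 2022) | $N^2\log^{O(1)}N$ | $N^2\log^{O(1)}N$ |
| Hopcroft–Karp, edges computed on demand | $O(N^{5/2})$ | $O(N)$ |
| First algorithm | $O(N^2\log^4N)$ expected | $O(N\log^4N)$ |
| Second algorithm | $O(N^2)$ expected | $N^{1+o(1)}$ |

A standard argument shows that the last time bound is optimal, even with unlimited memory. Give $\lfloor N/2\rfloor$ observations label $2$ and the others label $1$. If all points are incomparable, then $K=0$. Adding any one of the $\lfloor N^2/4\rfloor$ relations $\mathbf x^i\le\mathbf x^j$ with $y^i=2$ and $y^j=1$ gives a partial order with $K=1$. An algorithm that is always correct must therefore make all of these comparisons on the first input.

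This lower bound concerns orders accessed through comparisons. For the product order on a fixed number of attributes, the violations can be represented by a network of near-linear size (Stout 2021). Current flow algorithms then give almost linear time, and we do not improve the running time in that case.

## 5 Conclusions

An optimal monotone relabeling can be found within a constant factor of the worst-case time needed to check monotonicity by comparisons, in expectation, and with working memory almost linear in the number of changed labels. The violation graph never has to be stored. A polylogarithmic number of ordered partitions decides which pairs to examine, and augmenting paths on the few edges found do the rest.

The first algorithm needs only search trees and a matching routine. The constants of the second are very large, and its interest is theoretical. We do not know whether $O(N^2)$ time is possible with $O(K)$ words, or whether our bounds can be reached deterministically.
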